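# A Staircase Law for Filter Bank and Polynomial Estimation of Block Sparse Gaussian Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *minimum mean square error* (MMSE) estimator of a block sparse Gaussian signal mixes one Wiener filter per sparsity pattern. For long blocks, its error is that of a genie who knows the pattern. We determine how far this estimator can be reduced, for Gaussian measurement matrices with a fixed aspect ratio and a fixed positive noise variance. With $R$ blocks of diverging length, no bank with fewer filters than non-empty patterns reaches the genie-aided error, however its filters and data-dependent weights are chosen. If $R$ then grows and patterns of equal size are equally likely, the least error of $R^\alpha$ filters is a *staircase* in $\alpha$. For non-integer $\alpha$ it is iterate $\lfloor\alpha\rfloor$ of an explicit scalar recursion, averaged over the number of active blocks. For independently active blocks, iterate $j$ is also the least error of polynomial estimators of degree $2j+1$ or $2j+2$, when the number and length of the blocks diverge at arbitrary rates.

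## I. Introduction

Consider the recovery of $x\in\mathbb R^N$ from the measurements

$$y=Ax+n\in\mathbb R^M, \tag{1}$$

where $A$ and $n$ are Gaussian. The signal has $R$ blocks of length $Q$. The blocks in a random set $S$ are Gaussian and the others vanish. Vehkaperä, Chatterjee and Skoglund [1] write the MMSE estimator of this model as

$$\mathbb E[x\mid y,A]=\sum_S \mathbb P(S\mid y,A)\,W_S\,y, \tag{2}$$

where $W_S$ is the Wiener filter of pattern $S$. For fixed $R$ and $Q\to\infty$, their replica analysis gives an average of Tse–Hanly formulas [2] for its error. This is also the error of a *genie-aided* estimator that is told $S$.

That value cannot be lowered. What could be improved is the estimator, since (2) contains exponentially many filters when a fixed fraction of the blocks is active. We therefore ask what can be achieved with $J$ filters. The filters may be any functions of $A$, and the weights may be any real functions of $(y,A)$.

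The answer is given by a sequence $e_0(\rho)>e_1(\rho)>\cdots$, where $\rho\in(0,1)$ is the fraction of active blocks. It starts at the linear MMSE and decreases to the Tse–Hanly value. We prove three results.

1. Suppose that patterns of equal size are equally likely. Let $Q\to\infty$ and then $R\to\infty$. If $R^j\ll J\ll R^{j+1}$, the least error of $J$ filters is the mean of $e_j(|S|/R)$ (Theorem 1).
2. Suppose that blocks are active independently with probability $\rho$, and let $R\to\infty$. No polynomial in $y$ of degree $2j+2$ beats $e_j(\rho)$, at any block length. Degree $2j+1$ attains it whenever $Q\to\infty$ (Theorem 2).
3. For fixed $R$ and $Q\to\infty$, reaching the genie-aided error takes as many filters as there are non-empty patterns. When the patterns are all sets of $1$ to $K<R$ blocks, it takes degree exactly $2K+1$ (Theorem 3).

Banks of linear filters are a standard tool for Gaussian mixture sources [3], [4]. The two ends of the staircase are the linear and genie-aided bounds of [5]. The recursion for $e_j$ is also known: it is the state evolution of orthogonal, or vector, *approximate message passing* (AMP) [6], [7], with a denoiser that knows the pattern. Our contribution is the matching converse.

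The closest earlier converses show that AMP is optimal, iteration by iteration, within prescribed families of iterative algorithms [8], [9]. In rank-one matrix estimation, the AMP fixed point also bounds the error of polynomials of constant degree [10], and recent work treats growing degree [11], [12]. Here no iterative structure is assumed, the dependence on $A$ is unrestricted, and the optimum is found for each degree separately. We know of no earlier formula of this kind for model (1). The recursion of Honig and Xiao [13] for reduced-rank receivers is similar in spirit, but concerns a single linear filter. A staircase in the number of random features appears in [14].

The proofs rest on an exact identity. The filter built by $j$ iterations violates the Wiener–Hopf equation by a single product with $j+1$ centered pattern factors. As the pattern varies, this product spreads over order $R^{j+1}$ directions, so a smaller bank cannot correct it. The last step uses a standard dimension argument from approximation theory, as in [15].

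### A. Notation

We write $\|\cdot\|$ for the Euclidean and operator norms. For matrices, $\tau(X)=\operatorname{tr}(X)/N$, $\langle X,Y\rangle=\tau(X^{\mathsf T}Y)$ and $\|X\|_\tau^2=\langle X,X\rangle$. The indicator vector of $S$ is $1_S\in\{0,1\}^R$. The symbol $C$ denotes a constant and $\pi$ a polynomial in $\|A\|$. Both may change from line to line, and depend only on $j$ and the parameters $\beta,\sigma$ below. We use throughout that all moments of $\|A\|$ are bounded uniformly in $N$, and that $\|A\|\to1+\sqrt\beta$ in probability.

## II. System Model

### A. Block Sparsity

Let $N=QR$ and $N/M\to\beta\in(0,\infty)$. Let $P_r$ be the coordinate projector on block $r$, and put $D_S=\sum_{r\in S}P_r$. The signal is $x=D_Sg$ with $g\sim\mathcal N(0,I_N)$. This is the strictly block sparse case of [1]. The entries of $A$ are independent $\mathcal N(0,1/M)$, and $n\sim\mathcal N(0,\sigma^2I_M)$ with $\sigma>0$ fixed. The variables $S,g,A,n$ are independent.

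Pattern $S$ has probability $\omega(S)$, and $\omega_k=\mathbb P(|S|=k)$. We call $\omega$ *symmetric* if $\omega(S)$ depends only on $|S|$. Independent blocks are an example, as is the distribution simulated in [1].

Given $(S,A)$, the covariance of $y$ and the Wiener filter are

$$\Sigma_S=\sigma^2I+AD_SA^{\mathsf T},\qquad W_S=D_SA^{\mathsf T}\Sigma_S^{-1}.$$

A filter $W\in\mathbb R^{N\times M}$ has conditional per-component error

$$\ell_S(W)=\tau(D_S)-2\langle W,D_SA^{\mathsf T}\rangle+\langle W,W\Sigma_S\rangle. \tag{3}$$

Since $\Sigma_S\succeq\sigma^2I$, all matrices $V,X$ satisfy

$$\ell_S(V+X)\ge \ell_S(V)+2\langle X,V\Sigma_S-D_SA^{\mathsf T}\rangle+\sigma^2\|X\|_\tau^2. \tag{4}$$

The genie-aided error is $\mathsf{mse}_{\rm genie}=\mathbb E\,\ell_S(W_S)$.

### B. Filter Banks and Polynomial Estimators

**Definition 1.** A *bank of $J$ filters* is an estimator

$$\hat x=\sum_{i=1}^J c_i(y,A)\,B_i(A)\,y$$

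with measurable $c_i\in\mathbb R$ and $B_i\in\mathbb R^{N\times M}$. A *polynomial estimator of degree $d$* has coordinates that are polynomials in $y$ of total degree at most $d$, with coefficients that are measurable functions of $A$. The infima of $\mathbb E\|x-\hat x\|^2/N$ over the two classes are $\mathsf{mse}_{\rm bank}(J)$ and $\mathsf{mse}_{\rm poly}(d)$.

No bound is placed on the weights, filters or coefficients. Both classes reduce to a matrix approximation problem. Define

$$w_J(A)=\inf_{\dim\mathcal W\le J}\ \sum_S\omega(S)\min_{W\in\mathcal W}\ell_S(W),$$

where $\mathcal W$ ranges over linear spaces of $N\times M$ matrices.

**Proposition 1.**

*(a) For fixed $R$ and $J$, $\mathsf{mse}_{\rm bank}(J)\ge\mathbb E\,w_J(A)-o(1)$ as $N\to\infty$.*

*(b) Fix $A$ and a polynomial map $\varphi$ of degree at most $2j+2$. There is a matrix-valued polynomial $W(s)$ of degree at most $j$ in $s\in\mathbb R^R$ such that, for every $S$,*

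$$N^{-1}\mathbb E\big[\|x-\varphi(y)\|^2\mid S,A\big]\ge\ell_S(W(1_S)).$$

*Proof.* Part (a) is proved in Appendix A. For (b), let $W$ be the mean Jacobian of $\varphi$ under $y\sim\mathcal N(0,\Sigma_S)$. The Jacobian has degree at most $2j+1$. Odd moments of $y$ vanish, and moments of order $2i$ are polynomials of degree $i$ in $\Sigma_S$. As $\Sigma_S$ is affine in $1_S$, the matrix $W$ has degree at most $j$ in $1_S$.

By Gaussian integration by parts, $\varphi(y)-Wy$ is orthogonal to all linear functions of $y$. The vector $\mathbb E[x-Wy\mid y,S,A]$ is linear in $y$. Hence, given $(S,A)$,

$$\mathbb E\|x-\varphi(y)\|^2=\mathbb E\|x-Wy\|^2+\mathbb E\|\varphi(y)-Wy\|^2.\qquad\square$$

## III. Main Results

### A. A Scalar Recursion and Its Filters

For $p\in[0,1]$, the positive solution of $\xi^2=\sigma^2+\beta p\xi^2/(p+\xi^2)$ is

$$\xi^2(p)=\tfrac12\Big(\sigma^2+(\beta-1)p+\sqrt{(\sigma^2+(\beta-1)p)^2+4\sigma^2p}\Big).$$

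It is smooth and strictly increasing. For $\rho\in[0,1]$, set $p_0=\rho$ and

$$\xi_t^2=\xi^2(p_t),\qquad e_t(\rho)=\frac{p_t\xi_t^2}{p_t+\xi_t^2}=\frac{\xi_t^2-\sigma^2}{\beta},\qquad p_{t+1}=\frac{\rho\,\xi_t^2}{\xi_t^2+1-\rho}. \tag{5}$$

If $0<\rho<1$, then $p_1<p_0$ and both updates are strictly increasing maps. Thus $e_t(\rho)$ decreases strictly. Passing to the limit in (5) gives

$$e_\infty(\rho)=\frac{\rho\,\xi_\infty^2}{1+\xi_\infty^2},\qquad \xi_\infty^2=\sigma^2+\frac{\beta\rho\,\xi_\infty^2}{1+\xi_\infty^2}.$$

This is the Tse–Hanly value. For fixed $R$, $\mathsf{mse}_{\rm genie}\to\sum_k\omega_ke_\infty(k/R)$ by [2].

We next write the iteration of [6], [7] in matrix form. Put

$$E_t=\Big(I+\frac{p_t}{\sigma^2}A^{\mathsf T}A\Big)^{-1},\quad F_t=\frac{p_t+\xi_t^2}{\sigma^2}E_tA^{\mathsf T},\quad H_t=I-F_tA,\quad f_t=\frac1{\xi_t^2+1-\rho}.$$

For $s\in\mathbb R^R$, let $\Delta=\Delta(s)=\sum_r(s_r-\rho)P_r$ and define

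$$U_0=0,\qquad U_{t+1}=f_t\Delta(H_tU_t+F_t),\qquad V_j(s)=E_j\Big(U_j+\frac{p_j}{\sigma^2}A^{\mathsf T}\Big). \tag{6}$$

The matrix $V_j(s)$ is a polynomial of degree at most $j$ in $s$, so its values span at most $(R+1)^j$ dimensions. All scalars above are smooth in $\rho\in[0,1]$. Hence $V_j(1_S)$ and its derivative in $\rho$ have norm at most $\pi$. By (3), changing $\rho$ by $\delta$ changes $\mathbb E\,\ell_S(V_j(1_S))$ by at most $C|\delta|$.

**Lemma 1.** *For every $A$, $S$ and $\rho$, with $\Delta=\Delta(1_S)$,*

$$V_j(1_S)\Sigma_S-D_SA^{\mathsf T}=-f_0\cdots f_{j-1}\,E_j\,T_j(S)\,A^{\mathsf T}, \tag{7}$$

*where $T_j(S)=\Delta H_{j-1}\Delta\cdots H_0\Delta$ has $j+1$ factors $\Delta$.*

*Proof.* Drop the subscript $S$. The definitions and $D^2=D$ give

$$\frac{p_t}{\sigma^2}E_tA^{\mathsf T}A=I-E_t,\qquad \sigma^2F_t-p_tH_tA^{\mathsf T}=\xi_t^2A^{\mathsf T},\qquad f_t\Delta(D+\xi_t^2I)=D-p_{t+1}I. \tag{8}$$

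Let $Y_t=U_t\Sigma-(D-p_tI)A^{\mathsf T}$, so that $Y_0=-\Delta A^{\mathsf T}$. Since $F_t\Sigma=\sigma^2F_t+(I-H_t)DA^{\mathsf T}$, the second identity in (8) gives

$$(H_tU_t+F_t)\Sigma=H_tY_t+(D+\xi_t^2I)A^{\mathsf T}.$$

Multiplying by $f_t\Delta$ and using the third identity yields $Y_{t+1}=f_t\Delta H_tY_t$. Finally, the first identity gives $V_j\Sigma-DA^{\mathsf T}=E_jY_j$. $\square$

Insert (7) into (4) and write $f=f_0\cdots f_{j-1}\le\sigma^{-2j}$. For every $X$,

$$\ell_S(V_j(1_S)+X)\ge\ell_S(V_j(1_S))-2f\langle E_jXA,T_j(S)\rangle+\sigma^2\|X\|_\tau^2. \tag{9}$$

So any improvement on $V_j$ must correlate with $T_j(S)$. The next lemma gives the error of $V_j$ and the geometry of the matrices $T_j(S)$.

**Lemma 2.** *Let $N\to\infty$, with $R$ fixed or growing. Let $S,S'$ be patterns independent of $A$. Suppose that, in probability, $|S|/R\to\rho$, $|S'|/R\to\rho$ and $|S\cap S'|/R-\rho^2\to q$, a constant. Then, in $L^2$,*

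$$\ell_S(V_j(1_S))\to e_j(\rho),\qquad \langle T_j(S),T_j(S')\rangle\to\gamma_j(\rho)\,q^{j+1},$$

*where $0\le\gamma_j(\rho)\le C$.*

The pattern itself can be estimated by the quadratic statistics

$$\hat s_r=\|P_rA^{\mathsf T}y\|^2/Q-\|y\|^2/M.$$

**Lemma 3.** *Uniformly in $R$, $S$, $r$ and $\rho$, each moment of $\hat s_r$ is bounded, and*

$$\mathbb E\,(\hat s_r-1_S(r))^2\le \frac CQ,\qquad \frac1N\mathbb E\|V_j(\hat s)y-V_j(1_S)y\|^2\le\frac C{\sqrt Q}.$$

These lemmas are proved in Appendices B and C. In particular, $\hat S=\{r:\hat s_r>1/2\}$ satisfies $\mathbb P(\hat S\ne S)\le CR/Q$.

### B. Performance of Filter Banks

**Theorem 1.** *Fix $j\ge0$ and let $\omega$ be symmetric. For all fixed $R,J\ge1$,*

$$\liminf_{N\to\infty}\mathsf{mse}_{\rm bank}(J)\ge\sum_k\omega_k\,e_j(k/R)-C\sqrt{\frac{J+R^j}{R^{j+1}}}, \tag{10}$$

$$\limsup_{N\to\infty}\mathsf{mse}_{\rm bank}(J)\le\sum_k\omega_k\,e_j(k/R)+C\,\frac{R^j}{J}. \tag{11}$$

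*In particular, if $\alpha>0$ is not an integer, then*

$$\mathsf{mse}_{\rm bank}(\lfloor R^\alpha\rfloor)=\sum_k\omega_k\,e_{\lfloor\alpha\rfloor}(k/R)+o(1)$$

*as first $N\to\infty$ and then $R\to\infty$.*

*Proof.* For (10), it suffices by Proposition 1(a) to bound $\mathbb E\,w_J(A)$. Allowing a different space $\mathcal W$ for each $k$ can only lower $w_J$. We may therefore take $S$ uniform among the sets of size $k$, and put $\rho=k/R$.

Fix $A$ and $\mathcal W$. Let $\mathcal W^+$ be the span of $\mathcal W$ and all $V_j(1_S)$. Its dimension is at most $m=J+(R+1)^j$. Let $\mathcal P$ be the orthogonal projector on the matrix space $E_j\mathcal W^+A$. For $W\in\mathcal W$, the difference $X=W-V_j(1_S)$ lies in $\mathcal W^+$. Since $\|E_j\|\le1$,

$$|\langle E_jXA,T_j(S)\rangle|\le\|A\|\,\|X\|_\tau\,\|\mathcal PT_j(S)\|_\tau.$$

Minimizing the resulting bound in (9) over $\|X\|_\tau$ gives

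$$\min_{W\in\mathcal W}\ell_S(W)\ge\ell_S(V_j(1_S))-C\|A\|^2\|\mathcal PT_j(S)\|_\tau^2. \tag{12}$$

Let $S'$ be an independent copy of $S$, and let $\mathcal T$ be the operator $Z\mapsto\mathbb E_S[\langle T_j(S),Z\rangle T_j(S)]$. The Cauchy–Schwarz inequality for Hilbert–Schmidt norms gives

$$\mathbb E_S\|\mathcal PT_j(S)\|_\tau^2=\operatorname{tr}(\mathcal P\mathcal T)\le\sqrt m\,\Big(\mathbb E_{S,S'}\langle T_j(S),T_j(S')\rangle^2\Big)^{1/2}. \tag{13}$$

The right side does not depend on $\mathcal W$. Apply Lemma 2 to each of the finitely many pairs $(S,S')$. With $q=|S\cap S'|/R-\rho^2$,

$$\lim_{N\to\infty}\mathbb E\langle T_j(S),T_j(S')\rangle^2\le C\,\mathbb E\,q^{2j+2}\le CR^{-(j+1)}.$$

The last step integrates Hoeffding's bound for sampling without replacement [16], $\mathbb P(|q|>u)\le2e^{-2Ru^2}$. Now average (12) over $S$, insert (13), and take the infimum over $\mathcal W$. Averaging over $A$, with Cauchy–Schwarz and the first limit in Lemma 2, proves (10).

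For (11), let $G=\lfloor J/(R+1)^j\rfloor$. If $G=0$, the zero estimator suffices once $C\ge2^j$. Otherwise choose $G$ values of $\rho$ such that every point of $[0,1]$ is within $1/(2G)$ of one of them. Store the coefficient matrices of $V_j$ for each value, which takes at most $J$ filters.

Output $V_j(1_{\hat S})y$, using the stored value nearest to $|\hat S|/R$. These filters have norm at most $\pi$, so the event $\hat S\ne S$ contributes $o(1)$ to the error. Rounding $\rho$ costs at most $C/G$. Lemma 2 now gives (11). $\square$

**Corollary 1.** *Let $\omega$ be symmetric, with $|S|/R\to\rho\in(0,1)$ in probability. As first $N\to\infty$ and then $R\to\infty$, banks of $J=J(R)$ filters attain the genie-aided error if and only if $\log J/\log R\to\infty$.*

*Proof.* If the ratio diverges, (11) bounds the limiting error by $e_j(\rho)$ for every $j$. Otherwise $J\le R^j$ along a subsequence, for some $j$. Along it, (10) gives the lower bound $e_j(\rho)>e_\infty(\rho)$. $\square$

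**Remark 1.** For $0<\rho<1$, differentiating (5) at its fixed point gives

$$\frac{e_{j+1}-e_\infty}{e_j-e_\infty}\to\lambda=\frac{\beta\rho(1-\rho)}{(1+\xi_\infty^2)^2-\beta\rho^2}.$$

Here $0<\lambda<1$, because $\beta\rho<1+\xi_\infty^2$. In the setting of Corollary 1, the least exponent $\alpha$ that achieves excess error $\varepsilon$ is therefore asymptotic to $\log(1/\varepsilon)/\log(1/\lambda)$ as $\varepsilon\to0$.

**Remark 2.** The staircase is unchanged if the weights must form a probability vector, as in (2). The construction uses finitely many points of a $J$-dimensional space, and these lie in a simplex with $J+1$ vertices.

### C. Performance of Polynomial Estimators

For polynomials, no order of limits is needed.

**Theorem 2.** *Let the blocks be active independently with probability $\rho\in(0,1)$. Fix $j\ge0$ and let $R\to\infty$, with any block lengths $Q=Q(R)\ge1$. Then*

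$$\liminf\ \mathsf{mse}_{\rm poly}(2j+2)\ge e_j(\rho).$$

*If also $Q\to\infty$, then $\mathsf{mse}_{\rm poly}(2j+1)$ and $\mathsf{mse}_{\rm poly}(2j+2)$ both converge to $e_j(\rho)$.*

*Proof.* Fix $A$. Expand $T_j(S)$ in the orthogonal basis of products of distinct centered indicators $1_S(r)-\rho$. Let $a_l\ge0$ be the mean squared $\tau$-norm of its part of degree $l$.

Take $W(s)$ from Proposition 1(b). The difference $X=W(1_S)-V_j(1_S)$ has degree at most $j$, so $E_jXA$ is orthogonal to the parts of $T_j$ of higher degree. Averaging (9) over $S$ and completing the square gives

$$\mathbb E_S\,\ell_S(W(1_S))\ge\mathbb E_S\,\ell_S(V_j(1_S))-C\|A\|^2\sum_{l\le j}a_l. \tag{14}$$

We bound the sum by noise stability [17]. Fix $\theta\in(0,1)$. Form $S'$ by keeping each indicator of $S$ with probability $\theta$ and resampling it otherwise, independently over the blocks. Conditional expectation given $S$ then multiplies a basis function of degree $l$ by $\theta^l$. Hence

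$$\theta^j\sum_{l\le j}a_l\le\sum_l\theta^la_l=\mathbb E_{S,S'}\langle T_j(S),T_j(S')\rangle.$$

By the law of large numbers, Lemma 2 applies with $q=\theta\rho(1-\rho)$. Therefore

$$\limsup\ \mathbb E\Big[\|A\|^2\sum_{l\le j}a_l\Big]\le C\theta^{-j}\theta^{j+1}=C\theta.$$

Letting $\theta\to0$ and using Lemma 2 in (14) proves the lower bound. The estimator $V_j(\hat s)y$ has degree at most $2j+1$. By Lemmas 2 and 3, its error tends to $e_j(\rho)$ when $Q\to\infty$. $\square$

**Remark 3.** For $\beta>1$ and $0<\rho<1$, the recursion can be solved in the low-noise limit. There $\xi^2(p)\to(\beta-1)p$, so the update of $1/p_t$ is affine and

$$\lim_{\sigma\to0}e_j(\rho)=\frac{\rho\,(1-1/\beta)}{1+\kappa+\cdots+\kappa^j},\qquad\kappa=\frac{1-\rho}{\rho(\beta-1)}.$$

Every step thus has a positive error floor, although $e_\infty(\rho)\to0$ when $\beta\rho\le1$.

The table evaluates (5) for $\beta=2$, $\rho=1/4$ and $\sigma^2=0.01$.

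| $j$ | 0 | 1 | 2 | 3 | 4 | genie |
|---|---|---|---|---|---|---|
| Exponent $\alpha$ | $(0,1)$ | $(1,2)$ | $(2,3)$ | $(3,4)$ | $(4,5)$ | |
| Degree | 1, 2 | 3, 4 | 5, 6 | 7, 8 | 9, 10 | |
| Least error | 0.1296 | 0.0370 | 0.0156 | 0.0089 | 0.0064 | 0.0048 |

### D. A Fixed Number of Blocks

We finish with the exact regime of [1], where no symmetry of $\omega$ is needed. The following lemma is proved in Appendix D.

**Lemma 4.** *For fixed $R$ there is $\eta=\eta(R,\beta,\sigma)>0$ such that, with probability tending to one, all real vectors $(a_S)_{S\ne\emptyset}$ satisfy $\|\sum_{S\ne\emptyset}a_SW_S\|_\tau\ge\eta\|a\|$.*

**Theorem 3.** *Fix $R$ and $\omega$, and let $N\to\infty$. Let $L$ be the number of non-empty patterns of positive probability.*

*(a) The gap $\mathsf{mse}_{\rm bank}(J)-\mathsf{mse}_{\rm genie}$ tends to zero if $J\ge L$, and has a positive lower limit if $J<L$.*

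*(b) Suppose that $\omega(S)>0$ exactly when $1\le|S|\le K$, where $K<R$. The gap $\mathsf{mse}_{\rm poly}(d)-\mathsf{mse}_{\rm genie}$ tends to zero if $d\ge2K+1$, and has a positive lower limit if $d\le2K$.*

*Proof.* Let $W(S)$ be filters for the $L$ patterns that span fewer than $L$ dimensions. Then $\sum_Sa_SW(S)=0$ for some unit vector $a$. On the event of Lemma 4,

$$\eta^2\le\Big\|\sum_Sa_S\big(W_S-W(S)\big)\Big\|_\tau^2\le\sum_S\|W_S-W(S)\|_\tau^2.$$

By (4) with $V=W_S$, the mean excess error on this event is at least $\sigma^2\eta^2\min_{\omega(S)>0}\omega(S)$. It is non-negative otherwise. Proposition 1(a) gives the converse in (a).

For $d\le2K$, Proposition 1(b) supplies filters of degree at most $K-1$ in $1_S$. They span at most

$$\sum_{i<K}\binom Ri=L+1-\binom RK<L$$

dimensions, which gives the converse in (b).

If $J\ge L$, output $W_{\hat S}y$, or zero when $\omega(\hat S)=0$. Since $\|W_S\|\le1/(2\sigma)$ and $\mathbb P(\hat S\ne S)\to0$, the gap vanishes. For (b), inclusion–exclusion shows that

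$$W(s)=\sum_{|S'|\le K}\Big(\sum_{S\subseteq S'}(-1)^{|S'\setminus S|}W_S\Big)\prod_{r\in S'}s_r$$

equals $W_S$ at $s=1_S$ whenever $|S|\le K$. By Lemma 3, $\hat s\to1_S$ in every finite moment. Hence $W(\hat s)y$, which has degree at most $2K+1$, has a vanishing gap. $\square$

## IV. Conclusions

For a fixed number of long blocks, the estimator of [1] is minimal: no smaller bank reaches its error. If a small loss is accepted and the pattern distribution is symmetric, polynomially many filters suffice. As the number of blocks grows, each further factor $R$ in the size of the bank buys exactly one iteration of (5). For long independent blocks, so does each increase of the polynomial degree by two.

These bounds concern stored filters and degree. They do not bound running time, since one can detect $S$ first and compute $W_{\hat S}$ afterwards. We have not determined the exact error in the transition windows $J\asymp R^j$, or how fast $Q$ must grow with $R$ for Theorem 1 to persist.

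## Appendix: Proofs of the Auxiliary Results

### A. Proof of Proposition 1(a)

The difficulty is that weights depending on $y$ may cancel very large components of the filters. We truncate those components and then project them out.

Fix $A$ and $B_1,\dots,B_J$. Put $W(c)=\sum_ic_iB_i$, $\nu=N+M$ and $b=N^{1/4}$. Given $S$,

$$x-W(c)y=\Gamma_S(c)z,\qquad\Gamma_S(c)=\big[(I-W(c)A)D_S,\ -\sigma W(c)\big],$$

where $z\sim\mathcal N(0,I_\nu)$. Any choice of weights has conditional squared error at least $\mu_S=\mathbb E\inf_c\|\Gamma_S(c)z\|^2$. With $\Gamma=\Gamma_S(c)$, define

$$\Phi_S(c)=b\,\Gamma^{\mathsf T}\Gamma\,(bI+\Gamma^{\mathsf T}\Gamma)^{-1}.$$

Then $0\preceq\Phi_S(c)\preceq bI$ and $\Phi_S(c)\preceq\Gamma^{\mathsf T}\Gamma$.

*Step 1: a finite net.* We use Warren's bound in the form of [18, Cor. 2.1]. It states that $m\ge J$ real polynomials of degree at most $d$ in $J$ variables take at most $(8\mathrm e\,dm/J)^J$ sign patterns in $\{-,0,+\}^m$.

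Each entry of $\Phi_S(c)$ lies in $[-b,b]$. It is a ratio of polynomials of degree at most $2\nu$, with positive denominator $\det(bI+\Gamma^{\mathsf T}\Gamma)$. Compare every entry with every number $ib/\nu^2$, for integers $|i|\le\nu^2$. For large $N$, these comparisons have at most $\nu^{6J}$ outcomes. Matrices with the same outcome differ by at most $b/\nu^2$ entrywise, hence by at most $b/\nu$ in norm. Choose one representative for each outcome.

*Step 2: uniform concentration.* For fixed $0\preceq\Phi\preceq bI$ and $u\ge0$, diagonalization and the inequality $v-\frac12\log(1+2v)\le v^2$ for $v\ge0$ give

$$\mathbb E\exp\{u(\operatorname{tr}\Phi-z^{\mathsf T}\Phi z)\}\le\exp(u^2b^2\nu).$$

The resulting maximal inequality over the net, together with the approximation error, yields

$$\mathbb E\sup_c\big(\operatorname{tr}\Phi_S(c)-z^{\mathsf T}\Phi_S(c)z\big)\le2b\sqrt{6J\nu\log\nu}+2b=o(N).$$

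Thus $\inf_c\operatorname{tr}\Phi_S(c)\le\mu_S+o(N)$. Also $\operatorname{tr}\Phi_S(0)\le N$. We can therefore choose $c_S$ with

$$\operatorname{tr}\Phi_S(c_S)\le\min\{\mu_S+o(N),\,2N\}.$$

*Step 3: removal of large components.* A squared singular value $v$ of $\Gamma_S(c_S)$ contributes $bv/(b+v)$ to this trace. If $v>\sqrt b$, the contribution is at least $\sqrt b/2$, so there are at most $4N/\sqrt b$ such values. If $v\le\sqrt b$, then $v$ is at most $1+b^{-1/2}$ times its contribution.

Let $\Pi$ project on the span of the left singular vectors with $v>\sqrt b$, taken over all $S$. Its rank is at most $2^{R+2}N/\sqrt b=o(N)$. The decomposition

$$x-(I-\Pi)W(c_S)y=(I-\Pi)\Gamma_S(c_S)z+\Pi x$$

is orthogonal, so

$$N\ell_S\big((I-\Pi)W(c_S)\big)\le(1+b^{-1/2})\operatorname{tr}\Phi_S(c_S)+\operatorname{rank}\Pi\le\mu_S+o(N).$$

All these filters lie in the span of the $J$ matrices $(I-\Pi)B_i$. Hence $Nw_J(A)\le\sum_S\omega(S)\mu_S+o(N)$. The error term is uniform in $A$ and the $B_i$, so averaging over $A$ completes the proof. $\square$

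### B. Proof of Lemma 2

We use two facts about random matrices. First, the Marchenko–Pastur law, in the form of [2], gives

$$\tau(E_t)\to\xi_t^2/(p_t+\xi_t^2)$$

in probability. Since $p_tH_t=(p_t+\xi_t^2)E_t-\xi_t^2I$, it follows that $\tau(H_t)\to0$. This also holds when $p_t=0$, where $H_t=I-A^{\mathsf T}A$.

The second fact is asymptotic freeness [19], [20]. Consider *letters* of two types: fixed continuous functions of $A^{\mathsf T}A$, and uniformly bounded diagonal matrices independent of $A$. A letter is *centered* if its normalized trace tends to zero in probability. A *reduced word* is a non-empty product of centered letters of alternating types. As $A^{\mathsf T}A$ is orthogonally invariant, the normalized trace of each reduced word of fixed length tends to zero in probability.

For two reduced words, it follows that

$$\langle X_1\cdots X_m,\ Y_1\cdots Y_{m'}\rangle\to\prod_{i}\lim\langle X_i,Y_i\rangle \tag{15}$$

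if their lengths and types agree and the limits on the right exist. If the lengths or types differ, the limit is zero. To see this, split the middle product $X_1^{\mathsf T}Y_1$, when its factors have the same type, into a scalar and a centered letter, and use induction.

Under the assumptions of the lemma, $T_j(S)$ and $T_j(S')$ are reduced words. So (15) gives the second limit, with $\gamma_j=\prod_{t<j}\lim\tau(H_t^2)\le C$.

For the first limit, (3) and (7) give

$$\ell_S(V_j)=\tau\big((I-V_jA)D_S\big)-f\langle E_jV_jA,T_j(S)\rangle. \tag{16}$$

The matrix $E_jV_jA$ is a sum of products of functions of $A^{\mathsf T}A$ and at most $j$ factors $\Delta$. Center the letters and merge neighbors of the same type, repeatedly. This writes it as a combination of $I$ and reduced words with at most $j$ diagonal letters. Since $T_j(S)$ has $j+1$ diagonal letters, the last term of (16) tends to zero.

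By (8), $I-V_jA=E_j(I-U_jA)$. The matrices $\Theta_t=(I-U_tA)D_S$ satisfy

$$\Theta_0=D_S,\qquad\Theta_{t+1}=f_t\xi_t^2D_S+f_t\Delta H_t\Theta_t.$$

Thus $\Theta_j$ equals $hD_S$, where $h\rho=p_j$, plus multiples of $\Delta H_{j-1}\cdots\Delta H_tD_S$ with $t<j$. After centering $E_j$ and $D_S$, the latter terms contribute only reduced words to $\tau(E_j\Theta_j)$. Therefore

$$\tau(E_j\Theta_j)\to h\rho\,\frac{\xi_j^2}{p_j+\xi_j^2}=e_j(\rho).$$

All quantities are bounded by $\pi$, so both limits also hold in $L^2$. $\square$

### C. Proof of Lemma 3

Let $X_r=AP_rA^{\mathsf T}$ and $\Omega_r=X_r/Q-I/M$, so that $\hat s_r=y^{\mathsf T}\Omega_ry$. Given $(A,S)$, its variance is $2\operatorname{tr}[(\Omega_r\Sigma_S)^2]\le\pi/Q$. Its conditional mean is bounded by $\pi$ and equals

$$\operatorname{tr}(\Omega_r\Sigma_{S\setminus\{r\}})+1_S(r)\operatorname{tr}(\Omega_rX_r).$$

Given the other blocks of $A$, the first term is an average of $Q$ independent centered quadratic forms. Its second moment is at most $C/(QM)$.

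For the second term, $\mathbb E\operatorname{tr}X_r=Q$ and $\mathbb E\operatorname{tr}X_r^2=Q(M+Q+1)/M$. Hence $\mathbb E\operatorname{tr}(\Omega_rX_r)=1+1/M$. The gradient of this trace in $A$ has squared Frobenius norm at most $\pi/Q$, so the Gaussian Poincaré inequality bounds its variance by $C/(QM)$. This proves the first bound.

Now condition on $(A,S)$ and write $\|\cdot\|_*$ for the conditional $L^2$ norm. Gaussian hypercontractivity [17] bounds the $L^p$ norm of a polynomial of degree $d$ by $(p-1)^{d/2}$ times its $L^2$ norm, for $p\ge2$. This bounds the moments of $\hat s_r$. It also gives $\|uv\|_*\le C\|u\|_*\|v\|_*$ for scalar polynomials $u,v$ in $y$ of degree at most $2j+2$.

Put $d_t=(U_t(\hat s)-U_t(1_S))y$ and $v_t=(H_tU_t(1_S)+F_t)y$. Then $d_0=0$ and

$$d_{t+1}=f_t\Delta(\hat s)H_td_t+f_t\big(\Delta(\hat s)-\Delta(1_S)\big)v_t.$$

Each $\hat s_r$ and each coordinate of $v_t$ has $*$-norm at most $\pi$. Applying the product bound to each coordinate gives

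$$\|d_{t+1}\|_*^2\le\pi\big(\|d_t\|_*^2+N\zeta\big),\qquad\zeta=\frac1R\sum_r\|\hat s_r-1_S(r)\|_*^2.$$

Thus $\|E_jd_j\|_*^2\le N\pi\zeta$. Since $\zeta\le\pi$ and $\mathbb E\zeta\le C/Q$, Cauchy–Schwarz gives $\mathbb E[\pi\zeta]\le C/\sqrt Q$. $\square$

### D. Proof of Lemma 4

Write $\phi=\operatorname{tr}/M$, $G_S=\Sigma_S^{-1}$ and $X_r^\circ=X_r-(Q/M)I$. Let $X^\circ_{S'}$ be the product of the $X_r^\circ$ over $r\in S'$, in increasing order.

Let $B$ be such a product that omits block $r$. Apply Gaussian integration by parts to each column $a$ of that block. For $r\in S$ we have $\partial G_S/\partial a_i=-G_S(u_ia^{\mathsf T}+au_i^{\mathsf T})G_S$, where $u_i$ is the $i$th coordinate vector. For $r\notin S$ the derivative is zero. Summing over the columns gives

$$\mathbb E\,\phi(X_r^\circ BG_S)=-1_S(r)\,\mathbb E\Big[\phi(BG_S)\,\phi(G_SX_r)+\frac1M\phi(G_SBG_SX_r)\Big].$$

By the Poincaré inequality, the variances of these normalized traces tend to zero. Induction on $|S'|$ therefore gives, in probability,

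$$\phi(X^\circ_{S'}G_S)=(-1)^{|S'|}\,\mathbf 1\{S'\subseteq S\}\,\phi(G_S)\prod_{r\in S'}\phi(G_SX_r)+o(1). \tag{17}$$

Taking $S=\emptyset$ shows that $\phi(X^\circ_{S'})\to0$ for non-empty $S'$. The traces on the right of (17) are bounded away from zero with probability tending to one, because $G_S\succeq(\sigma^2+\|A\|^2)^{-1}I$ and $\phi(X_r)\to\beta/R$.

Now use $AW_S=I-\sigma^2G_S$, and order the non-empty patterns by size. Up to $o(1)$, the matrix with entries $\phi(X^\circ_{S'}AW_S)$ is triangular, with bounded entries and a diagonal bounded away from zero. Its dimension is fixed, so its inverse is bounded with probability tending to one. The functionals $W\mapsto\phi(X^\circ_{S'}AW)$ are likewise bounded in the norm $\|\cdot\|_\tau$. Applying them to $\sum_Sa_SW_S$ proves the lemma. $\square$
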